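# Newsvendor Optimization with Estimated Moment Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Zhang and Ye judge a newsvendor order by the worst ratio of its expected cost to the full-information cost, given the exact mean and either the standard deviation or the support of the demand. We ask how small this ratio can be made, uniformly over nonnegative demand distributions, when such statistics are computed from $N$ independent observations and the cost is averaged over the sample.

Fix the holding cost and an ordering cost $c>0$, and let the stock-out cost $t$ grow. With any finite number of exact moments, the best uniform ratio is asymptotic to $\frac12(t/c)^{1/2}$. The sample mean and standard deviation achieve $\frac13(t/c)^{1/3}$ for suitable $N$. We prove that no rule based on these two statistics does asymptotically better, whatever the sample size.

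For all costs with critical fractile at least $1/2$, all $N$ and all $m\ge2$, we also determine the best ratio obtainable from $m$ sample moments, with or without the sample minimum and maximum, up to factors depending only on $m$. At high service levels this ratio first falls with $N$ and then climbs back to the order of the exact-moment value.

## 1 Introduction

A newsvendor orders $q\ge 0$ units against a random demand $z\ge0$ with distribution $f$ and finite mean $\mu$. With unit costs $c$ for ordering, $p$ for holding and $t$ for stock-outs, the expected cost is

$$G_f(q)=cq+tE(z-q)^++pE(q-z)^+ .$$

We assume $c,p\ge0$ and $p+c>0$, and put

$$K=\frac{p+t}{p+c},\qquad \Lambda=\frac{p+c}{c}\in[1,\infty].$$

The optimal order $q_f^*$ is a quantile of $f$ at the service level $1-1/K$. Throughout the paper $K\ge2$.

For unknown $f$, Scarf [9] minimized the worst cost given the mean and variance. Yue, Chen and Wang [10] and Perakis and Roels [6] minimized the worst absolute regret. Zhu, Zhang and Ye [11] studied the Relative Expected Value of Distribution,

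$$REVD_f(q)=G_f(q)/G_f(q_f^*),$$

where we read $0/0$ as $1$. They showed how to minimize its worst value given the mean and either the standard deviation or the support. The best ratio that such a model can promise for every demand is

$$R_m^{ex}=\sup_I\ \inf_q\ \sup_{f\in H(I)}REVD_f(q).$$

Here $I$ ranges over the possible values of the first $m$ moments, and $H(I)$ is the set of distributions on $[0,\infty)$ with those moments.

Later work has examined other moments. Das, Dhara and Natarajan [3] analyze Scarf's criterion at high service levels with one moment of arbitrary order besides the mean. Cristi, Russo and Zhang [2] show that even the entire exact moment sequence secures no fixed fraction of the optimal profit.

A separate line of work gives the newsvendor a whole sample; see Levi, Perakis and Uichanco [5]. For $c=0$, Besbes and Mouchtaki [1] found the exact min-max expected relative regret at every sample size. They also showed that an extra observation can hurt the sample average approximation. Their min-max value cannot increase with the sample size, because observations can be discarded.

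The reason given in [11] for relying on a few statistics is that they are easy to estimate from past demand. We therefore give the newsvendor the estimates themselves. Let $z_1,\dots,z_N$ be independent draws from $f$, and let

$$M_j=\frac1N\sum_{i=1}^N z_i^j,\qquad \bar z=M_1,\qquad s=(M_2-M_1^2)^{1/2}.$$

A *rule* $\psi$ is a nonnegative Borel function of the available statistics. Its *guarantee* is $\sup_f E[REVD_f(\psi)]$, where $f$ ranges over all distributions on $[0,\infty)$ with finite mean. The expectation is over the sample, as in [1]. Since $G_f$ is convex, randomization gains nothing.

Let $R_m(N)$ be the infimum of the guarantees of rules that see only $M_1,\dots,M_m$. Let $\tilde R_m(N)$ be the corresponding value when the sample minimum and maximum are also seen. Rules may depend on $N$ and the costs.

One might expect $R_m(N)$ to decrease towards $R_m^{ex}$. We show that at high service levels it can be far smaller than $R_m^{ex}$, and we determine by how much. A very rare, very large demand can inflate the true variance while hardly affecting any cost. Such a demand is seldom present in a sample of moderate size, so the sample variance can be the more useful number.

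Section 2 finds the exact asymptotic limit of this improvement for the mean and standard deviation. Section 3 treats all sample sizes, higher moments and the support. To our knowledge, these min-max values have not been determined before. The lower bounds require more than matching true moments, because distributions with equal moments can produce very different sample moments. Proofs of the lemmas are in the Appendix.

## 2 Min-Max REVD with sample mean and standard deviation

We begin with the exact-moment baseline. Define

$$\rho=\frac{p+t}{p-c+2\sqrt{ct}} .$$

**Lemma 1.** For every $m\ge1$,

$$\rho\le R_m^{ex}\le\max\{\rho,\ K/(K-1)\}.$$

For $m=2$, the lower bound holds at each fixed mean and standard deviation satisfying $\sigma^2/\mu^2>(\sqrt{ct}-c)/(p+c)$.

In particular $R_m^{ex}=\rho$ whenever $\rho\ge2$. The case $m=1$ corresponds to the support $[0,\infty)$ in [11, Theorem 1]. The extension to all $m$ uses standard Vandermonde moment matching, as in [2]. The two distributions in the proof are bounded, so disclosing an interval that contains the support does not improve the uniform ratio either.

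Now consider the usual safety-stock rule, computed from the sample.

**Lemma 2.** Let $c>0$, $k>0$ and $\omega=(1+1/N)(1+k/\sqrt N)$. The guarantee of the rule $\bar z+ks$ is at most

$$\max\left\{1+\frac{\omega k\sqrt\Lambda}{2},\quad \omega+\frac{4\omega^3K}{27k^2},\quad \frac{K+k\sqrt N}{K-1}\right\}.$$

The proof exchanges the future demand with each observation in turn. This idea comes from the empirical Chebyshev inequality of Saw, Yang and Mo [8].

For the converse, short samples are excluded by a simple two-point example, of the kind analyzed exactly in [1].

**Lemma 3.** Every rule, even one that sees the whole sample, has guarantee at least $K/(8N)$.

For long samples we must allow nonlinear and discontinuous rules. We handle them by averaging over the location and scale of the demand, in the spirit of the Hunt–Stein argument.

**Lemma 4.** For fixed $\Lambda<\infty$,

$$\liminf_{K\to\infty}\ (K\Lambda)^{-1/3}\inf_{N\ge1}R_2(N)\ge\frac13 .$$

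Together these lemmas give the first main result.

**Theorem 1.** Fix $c>0$ and $p\ge0$, and let $t\to\infty$. Then

$$R_m^{ex}\sim\frac12\Big(\frac tc\Big)^{1/2}\ \text{ for every } m,\qquad\text{whereas}\qquad \inf_{N\ge1}R_2(N)\sim\frac13\Big(\frac tc\Big)^{1/3}.$$

The second value is attained asymptotically by the rule

$$q=\bar z+\tfrac23K^{1/3}\Lambda^{-1/6}\,s$$

for any sample sizes with $N/K^{2/3}\to\infty$ and $N\le K^2\Lambda/4$.

Proof: The first statement follows from Lemma 1. Since $K\Lambda=(p+t)/c$, Lemma 4 gives the lower bound in the second. For the stated rule and sample sizes, $\omega\to1$. The first two terms in Lemma 2 are then asymptotic to $\frac13(K\Lambda)^{1/3}$, and the third is asymptotically no larger. ∎

The next section shows that the order $K^{1/3}$ is lost when $N/K^2\to\infty$, whichever rule is used.

## 3 Min-Max REVD with sample moments and sample support

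We now let all parameters vary, including the case $c=0$. The symbol $\asymp$ denotes equality up to positive factors depending only on $m$. Put $D=\min\{N,\Lambda\}$ and

$$W_0=1,\qquad W_1=\Lambda,\qquad W_j=\max\Big\{D^{j-1},\ \frac{N^{j-1}}{K^j}\Big\}\quad(j\ge2),$$

$$T_j=(KW_j)^{1/(j+1)},\qquad T=\min_{0\le j\le m}T_j .$$

Note that $T\ge1$. For $j\ge 2$, the two terms of $W_j$ measure how much of the $j$th sample moment can be produced cheaply by unusually low and by unusually high demands.

For the upper bound, set $s_1=\bar z$ and $s_j=(M_j-M_1^j)^{1/j}$ for $j\ge2$.

**Lemma 5.** Among the rules $\bar z$ and $\bar z+(K/T_j)^{1/j}s_j$, $1\le j\le m$, one has guarantee at most $9(K/N+T)$. The rule $\max_i z_i$ has guarantee at most $4(K/N+N/K)$.

For the lower bound we hide a demand spike among low and high atoms whose positions are random. The sample moments then have overlapping laws with and without the spike, and Le Cam's testing argument applies.

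**Lemma 6.** For each $m\ge1$ there is $\gamma_m>0$ such that, whenever $0<h\le T$:

(i) if $m\ge2$, then $R_m(N)\ge\gamma_mh$;

(ii) if $h\le N/K$, then $\tilde R_m(N)\ge\gamma_mh$.

Lemmas 3, 5 and 6 give the second main result.

**Theorem 2.** For all $K\ge2$, $\Lambda\in[1,\infty]$ and $N\ge1$,

$$R_m(N)\asymp \frac KN+T\quad(m\ge2),\qquad \tilde R_m(N)\asymp\frac KN+\min\Big\{\frac NK,\ T\Big\}\quad(m\ge1).$$

**Corollary 1.** Let $m\ge2$, $D_0=\min\{\Lambda,\sqrt K\}$ and $\Theta=(KD_0^{m-1})^{1/(m+1)}$. Then $\inf_NR_m(N)\asymp\Theta$, and this order is attained at $N=\lceil K/\Theta\rceil$. For all $N\ge K^4$,

$$R_m(N)\asymp\tilde R_m(N)\asymp\min\{K,\sqrt{K\Lambda}\}\asymp R_m^{ex}.$$

Proof: We have $1\le\Theta\le\sqrt K\le \min\{T_0,T_1\}$. If $N\le\sqrt K$, then $K/N\ge\Theta$. Otherwise $D\ge D_0$, so $T_j\ge D_0(K/D_0^2)^{1/(j+1)}\ge\Theta$ for $2\le j\le m$. At $N=\lceil K/\Theta\rceil$ we have $D\le2D_0$ and $N\le2K$, so $T_m\le2\Theta$.

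If $N\ge K^4$, then $T_j\ge(N/K)^{1/3}\ge K$ for $j\ge2$. Finally, $t\ge p+2c$ gives

$$K/\rho=1+2(\sqrt{ct}-c)/(p+c)\asymp1+\sqrt{K/\Lambda},$$

and Lemma 1 applies. ∎

Two special cases show the shape of the result. For $m=2$ and fixed $\Lambda<\infty$, with constants also depending on $\Lambda$, we have:

| $N$ | $[1,K^{2/3}]$ | $[K^{2/3},K^2]$ | $[K^2,K^{5/2}]$ | $[K^{5/2},\infty)$ |
|---|---|---|---|---|
| Order of $R_2(N)$ | $K/N$ | $K^{1/3}$ | $(N/K)^{1/3}$ | $K^{1/2}$ |

For fixed $\Lambda$, each further sample moment lowers the best exponent, which is $1/(m+1)$. With exact moments it remains $1/2$.

For $c=0$, all fixed $m\ge2$ give the same orders:

| $N$ | $[1,\sqrt K]$ | $[\sqrt K,K^2]$ | $[K^2,\infty)$ |
|---|---|---|---|
| Order of $R_m(N)$ | $K/N$ | $(KN)^{1/3}$ | $K$ |

With the sample support and fixed $m$, the ratio $\tilde R_m(N)$ stays bounded as $K\to\infty$ exactly when $N$ is of order $K$.

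## 4 Numerical examples

Very short samples already give a large gain. The following bound uses the integral representation of the cost in [1].

**Lemma 7.** If $N\ge3$ and $4\le K\le(N-1)^N/(N-2)^{N-2}$, then the rule $\bar z+\sqrt{N-1}\,s$ has guarantee at most $N-1$.

We take $p=10.10$, as in [4, 11], and choose $t$ to produce each service level. The exact-moment columns are the optimal uniform ratios from Lemma 1. The sample columns are upper bounds for $\bar z+ks$, from Lemma 7 or, in the last two rows of Table 2, from Lemma 2.

Table 1: Ordering cost $c=0$

| Service level | Exact moments | Sample moments | $N$ | $k$ |
|---|---|---|---|---|
| 87.5% | 8 | 2 | 3 | $\sqrt2$ |
| 95% | 20 | 3 | 4 | $\sqrt3$ |
| 99% | 100 | 7 | 8 | $\sqrt7$ |
| 99.9% | 1000 | 20 | 21 | $\sqrt{20}$ |

Table 2: Ordering cost $c=1$

| Service level | Exact moments | Sample moments | $N$ | $k$ |
|---|---|---|---|---|
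| 87.5% | 3.31 | 2 | 3 | $\sqrt2$ |
| 95% | 5.81 | 3 | 4 | $\sqrt3$ |
| 99% | 14.72 | 4.60 | $10^4$ | 2.1 |
| 99.9% | 50.52 | 8.65 | $10^5$ | 4.5 |

Two points help in reading the tables.

1. In Table 1 the exact-moment value applies to every $\mu,\sigma>0$. At the 99% level the true mean and standard deviation guarantee a factor of 100, while those of eight observations guarantee a factor of 7.

2. Table 2 compares uniform guarantees. At the 99% level the value 14.72 applies whenever $\sigma/\mu\ge1.71$. A sufficiently small known coefficient of variation permits a better ratio.

## 5 Conclusions and Future Work

For fixed $c>0$ and growing $t$, further exact moments cannot improve the uniform guarantee of the REVD model. Replacing the true mean and standard deviation by their sample versions improves it from $\frac12(t/c)^{1/2}$ to $\frac13(t/c)^{1/3}$ asymptotically, and no further. When only moments of the history are stored, the length of that history is itself a decision, and it can be too long.

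Our results concern independent nonnegative demands, service levels of at least one half, and cost averaged over the sample. We have not found the sharp constants for $m\ge3$ or for $c=0$, nor the behavior when $m$ grows with $K$.

## 6 Appendix

### 6.1 Notation

We work with the normalized cost

$$g_f(q)=\frac{G_f(q)}{p+c}=\frac\mu\Lambda+q-\mu+KE(z-q)^+=\frac\mu\Lambda+E(q-z)^++(K-1)E(z-q)^+ .$$

Thus $g_f(q)\ge q-\mu$ and $g_f(q)\ge(K-1)E(z-q)^+$. Also $g_f(q)\le q$ if $z\le q$ almost surely.

Write $a=q_f^*$, $U=E(z-a)^+$ and $V=E(a-z)^+$. The optimal cost is

$$g^*=\mu/\Lambda+V+(K-1)U. \tag{1}$$

Since $K\ge2$ and $\Lambda\ge1$,

$$U+V\le g^*,\qquad \mu/\Lambda+KU\le2g^*,\qquad \max\{a,\mu\}\le\mu+V\le\Lambda g^*, \tag{2}$$

where the final inequality is used only for $c>0$. We denote the future demand by $z_0$, so that $z_0,\dots,z_N$ are independent with law $f$.

### 6.2 Proof of Lemma 1

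Put $k=1+(\rho-1)/\Lambda$ and $r_0=(p+\sqrt{ct})/(p+c)\in[1,K]$. Substitution gives $K=\rho(2r_0-1)$ and $Kk=\rho r_0^2$. Hence, for $r>0$,

$$\rho(r-1)-K(1-k/r)=\rho(r-r_0)^2/r. \tag{3}$$

*Upper bound.* Order $k\mu$. Let $y=\min\{z,a\}$ and $\nu=Ey=a-V\le\mu$. Then

$$g_f(k\mu)\le\rho\mu/\Lambda+KU+KE(y-k\nu)^+ .$$

The last term vanishes if $\nu=0$. Otherwise convexity on $[0,a]$ bounds it by $K\nu(1-k\nu/a)^+$. By (3) with $r=a/\nu$, this is at most $\rho V$. Now compare with (1).

*Lower bound.* Fix $r\in(1,K]$. Let $f_0$ be the point mass at $1$. Let $f_1$ put mass $1/r$ at $r$ and the rest at $0$. For large $L$, solve the Vandermonde system

$$\sum_{i=1}^{m+1}w_i(iL)^j=E_{f_1}z^j-E_{f_0}z^j,\qquad j=0,\dots,m.$$

The right side vanishes for $j=0,1$, so $w_i=O(L^{-2})$. At each point $iL$, add mass $w_i^+$ to $f_0$ and mass $w_i^-$ to $f_1$, and normalize. The resulting distributions share their first $m$ moments. As $L\to\infty$, their cost functions converge uniformly to $g_{f_0}$ and $g_{f_1}$.

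Fix $k'>k$. For $q\ge k'$ we have $g_{f_0}(q)\ge\rho/\Lambda+k'-k$, while the optimal cost is $1/\Lambda$. For $q\le k'$, since $r\le K$,

$$g_{f_1}(q)\ge1/\Lambda+k'-1+K(1-k'/r),$$

while $g_{f_1}(r)=1/\Lambda+r-1$. Letting $L\to\infty$ and then $k'\downarrow k$ gives

$$R_m^{ex}\ge\min\Big\{\rho,\ \frac{\rho/\Lambda+K(1-k/r)}{1/\Lambda+r-1}\Big\}.$$

If $c>0$, take $r=r_0$ and use (3). If $c=0$, the fraction is $K/r=\rho/r$, and we let $r\downarrow1$.

For the last assertion, scale to $\mu=1$ and suppose $\sigma^2>r-1$. Both $f_0$ and $f_1$ have variance below $\sigma^2$. Mix each with a mass $O(L^{-2})$ at $L$ and rescale to mean $1$. By continuity, the masses can be chosen to make both variances equal to $\sigma^2$. The same limit argument applies. ∎

### 6.3 Proof of Lemma 2

Let $R$ be the stated maximum. Put $y_i=\min\{z_i,a\}$ and $u_i=z_i-y_i$. The standard deviation of $N$ numbers is a seminorm, and truncation does not increase it. Hence

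$$s(y)\le s(z)\le s(y)+N^{-1/2}\sum_{i=1}^Nu_i .$$

Since also $\bar y\le\bar z$,

$$Eg_f(\bar z+ks)\le\frac\mu\Lambda+(K+k\sqrt N)U+E\big[ks(y)+K(y_0-\bar y-ks(y))^+\big]. \tag{4}$$

Among $y_0,\dots,y_N$, let $s_{(i)}$ be the standard deviation of the values other than $y_i$, and let $x_i$ be $y_i$ minus their mean. By exchangeability, the last expectation in (4) equals $EZ$, where

$$Z=\frac1{N+1}\sum_{i=0}^N\big[ks_{(i)}+K(x_i-ks_{(i)})^+\big].$$

Let $\nu$ be the mean of all $N+1$ values. Put $d=a-\nu$, $e_i=y_i-\nu\le d$ and $\sigma^2=\frac1N\sum_{i=0}^Ne_i^2$. Then

$$x_i=(1+1/N)e_i,\qquad s_{(i)}^2=\sigma^2-x_i^2/(N+1).$$

Thus $\sigma-|x_i|/\sqrt N\le s_{(i)}\le\sigma$, which yields

$$Z\le k\sigma+\frac K{N+1}\sum_{i=0}^N(\omega e_i-k\sigma)^+ .$$

If $\sigma=0$, then $Z=0$. Otherwise there are two cases.

(a) $k\sigma\ge\omega d$. The sum vanishes. Since $y_i^2\le ay_i$, we have $\sigma^2\le(1+1/N)\nu d$. Therefore

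$$Z\le\omega k\sqrt{\nu d}\le\tfrac12\omega k\sqrt\Lambda\,(\nu/\Lambda+d).$$

(b) $k\sigma<\omega d$. For $x\ge0$ and $b>0$ we have $(x-b)^+\le4x^3/(27b^2)$. So the $i$th term of the sum is at most $4\omega^3de_i^2/(27k^2\sigma^2)$, and

$$Z\le\Big(\omega+\frac{4\omega^3K}{27k^2}\Big)d .$$

In all cases $Z\le(R-1)\nu/\Lambda+Rd$. Since $E\nu\le\mu$ and $Ed=V$, equations (1) and (4) give $Eg_f(\bar z+ks)\le Rg^*$. ∎

### 6.4 Proof of Lemma 3

Let $q_0$ be the order placed when all observations are zero. Let the demand be $h$ with probability $1/(2N)$ and zero otherwise. The sample is all zero with probability at least $1/2$. So the expected cost is at least $(K-1)(h-q_0)/(4N)$, while $g^*\le h$. Let $h\to\infty$ and use $K-1\ge K/2$. ∎

### 6.5 Proof of Lemma 4

Suppose that along a sequence $K\to\infty$ there are sample sizes $N$ and rules $\psi(\bar z,s)$ with guarantee at most $R=\gamma(K\Lambda)^{1/3}$, for a constant $\gamma>0$. We show that $\gamma\ge1/3$. By Lemma 3, $N\to\infty$. Put

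$$h=3R/\Lambda,\qquad\delta=1/(\Lambda h^2),$$

so that $h\to\infty$ and $\delta h\to0$.

Fix $\varepsilon\in(0,1/4)$, and let $(x,y)$ be uniform on $[1,1+\varepsilon]\times[1-\varepsilon,1]$. Extend $\psi$ by zero where it is undefined, and set

$$\Psi(b,v)=E_{x,y}\min\{1,\ \psi(x+yb,\ yv)/h\}.$$

Comparing uniform distributions in total variation, first in $x$ and then in $y$, gives

$$|\Psi(b,v)-\Psi(0,v)|\le\frac{|b|}\varepsilon,\qquad|\Psi(0,v')-\Psi(0,v)|\le\frac{|v'-v|}{\varepsilon v}. \tag{5}$$

The first inequality holds for $v\ge0$, and the second for $v>0$ and $v'\ge0$. Neither requires any regularity of $\psi$.

We use demands of the form $x+y\zeta$, with $(x,y)$ drawn once and then held fixed. Let $\bar\zeta$ and $s_\zeta$ be the sample statistics of $\zeta$. The average of $\min\{1,\psi/h\}$ over $(x,y)$ and the sample is then $E\Psi(\bar\zeta,s_\zeta)$.

*Step 1: the rule cannot order much.* For $v\ge0$, let $\zeta=v^2$ with probability $1/(1+v^2)$ and $\zeta=-1$ otherwise. Then $\zeta$ has mean $0$ and variance $v^2$. The demand $x+y\zeta$ is nonnegative, and ordering $x+yv^2$ shows that $g^*\le x/\Lambda+yv^2$. Since $g_f(q)\ge q-x$, the guarantee implies

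$$E\Psi(\bar\zeta,s_\zeta)\le\frac{1+\varepsilon+\Lambda v^2}{3}+\frac2h .$$

For $v$ in a compact subset of $(0,\infty)$, the variable $\zeta$ is uniformly bounded, so $E|\bar\zeta|+E|s_\zeta-v|\to0$ uniformly. For $v=0$ we have $\bar\zeta=s_\zeta=0$. Hence, by (5),

$$\Psi(0,v)\le\frac{1+\varepsilon+\Lambda v^2}3+o(1)\quad\text{uniformly for }\Lambda v^2\in\{0\}\cup[\varepsilon/2,\,1/\varepsilon]. \tag{6}$$

*Step 2: the rule therefore misses a spike.* Now let $\zeta=h$ with probability $\delta$ and $\zeta=0$ otherwise. Let $n$ count the occurrences of $h$ in the sample, and put $w=n/(N\delta)$. Then

$$E\bar\zeta=\delta h\to0,\qquad\Lambda s_\zeta^2=w(1-\delta w),\qquad E\Lambda s_\zeta^2\le Ew=1.$$

Markov's inequality gives $P(w>1/\varepsilon)\le\varepsilon$. The event $0<w<\varepsilon$ is empty unless $N\delta>1/\varepsilon$, and in that case Chebyshev's inequality bounds its probability by $2\varepsilon$. Outside these two events, $s_\zeta$ lies in the range of (6) for large $K$. Using (5), (6) and $\Psi\le1$, we obtain

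$$E\Psi(\bar\zeta,s_\zeta)\le\frac{2+\varepsilon}3+3\varepsilon+o(1).$$

For this demand $g^*\le x+yh\le h+2$, while

$$g_f(\psi)\ge(K-1)\delta(x+yh-\psi)^+\ge(K-1)\delta h\big(1-\varepsilon-\min\{1,\psi/h\}\big).$$

Averaging and applying the guarantee gives

$$R(h+2)\ge(K-1)\delta h\big(\tfrac13-5\varepsilon-o(1)\big).$$

Since $\delta=\Lambda/(9R^2)$, it follows that $\gamma^3\ge(\frac13-5\varepsilon)/9$. Let $\varepsilon\downarrow0$. ∎

### 6.6 Proof of Lemma 5

The rule $\bar z$ has expected cost at most $\mu/\Lambda+K(U+V)\le T_0g^*$.

*A counting bound.* Let $q\ge\bar z$ be a symmetric rule. Write $q_{(i)}$ and $\bar z_{(i)}$ for the order and the mean computed from $z_0,\dots,z_N$ with $z_i$ omitted. Suppose that at most $\ell$ indices can satisfy $z_i>q_{(i)}$. We have

$$(z_i-q_{(i)})^+\le(z_i-a)^++1_{\{z_i>q_{(i)}\}}\,\frac1N\sum_{l=0}^N(a-z_l)^+ .$$

Summing over $i$ and using exchangeability gives $E(z_0-q)^+\le U+\ell V/N$. By (2),

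$$Eg_f(q)\le(2+K\ell/N)\,g^*+E(q-\bar z). \tag{7}$$

For $q=\max_iz_i$ we have $\ell=1$ and $E(q-\bar z)\le V+NU$. Its guarantee is therefore at most $3+K/N+2N/K\le4(K/N+N/K)$.

*The rules $\bar z+ks_j$.* For $j\ge2$ and $x,b\ge0$,

$$x^j-b^j-jb^{j-1}(x-b)\ge((x-b)^+)^j .$$

Taking $b=\bar z$ gives $Ns_j^j\ge\sum_{i=1}^N((z_i-\bar z)^+)^j$. This also holds for $j=1$.

Suppose $n\ge1$ indices satisfy $z_i>q_{(i)}$. Choose the one with the smallest $z_i$, and put $x=z_i-\bar z_{(i)}>0$. In the sample omitting $z_i$ we have $(n-1)x^j\le Ns_j^j<Nx^j/k^j$. So we may take $\ell=1+N/k^j$.

Suppose that $W_j<\infty$ and that, for all $f$,

$$Es_j\le6W_j^{1/j}g^*. \tag{8}$$

Then (7) with $k=(K/T_j)^{1/j}$ gives a guarantee of at most $2+K/N+7T_j$. For $j=1$ and $c>0$, (8) follows from (2). For $c=0$ we have $T_1=\infty$, so $j=1$ is not needed. It remains to consider $j\ge2$.

(a) $\Lambda\le N$. Put $u_i=(z_i-a)^+$. Convexity and the binomial theorem give

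$$s_j^j\le\frac1N\sum_{i=1}^N\big[z_i^j-a^j-ja^{j-1}(z_i-a)\big]\le\frac{2^j}N\sum_{i=1}^N\big[a^{j-1}|z_i-a|+u_i^j\big].$$

By subadditivity of the $j$th root, Jensen's inequality and (2),

$$Es_j\le2\big(a^{j-1}(U+V)\big)^{1/j}+2N^{1-1/j}U\le\big(2\Lambda^{1-1/j}+4N^{1-1/j}/K\big)g^* .$$

This proves (8) for every $j\ge2$.

(b) $\Lambda>N$. Here $W_j=N^{j-1}$ and $T_j=N(K/N^2)^{1/(j+1)}$ for $j\ge2$. The bound $s_2\le N^{-1/2}\sum_{i=1}^N|z_i-a|$ proves (8) for $j=2$. Higher $j$ are not needed: if $N^2\ge K$ then $T_2\le T_j$, and otherwise $T_2\le K/N$.

In both cases some listed rule has guarantee at most $2+8K/N+7T\le9(K/N+T)$. ∎

### 6.7 Proof of Lemma 6

Below, $C$ denotes constants depending only on $m$, and $d_{TV}$ is total variation distance.

*Step 1: random atoms absorb small shifts.* Fix a smooth probability density $\pi$ with compact support in $\{0<y_1<\dots<y_m<1\}$. For positive weights $w_i$, define $\Phi(y)=(\sum_iw_iy_i^j)_{j=1}^m$. We claim that, for $y\sim\pi$ and $\Delta\in\mathbb R^m$,

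$$d_{TV}\big(\Phi(y),\Phi(y)+\Delta\big)\le C\|\Delta\|_\infty/\min_iw_i . \tag{9}$$

The Jacobian $\Phi'(y)$ is the invertible matrix $(jy_i^{j-1})_{j,i}$ times $\mathrm{diag}(w)$. Hence the vector field $X=\Phi'(y)^{-1}\Delta$ and its first derivatives are bounded by $C\|\Delta\|_\infty/\min_i w_i$ on the support of $\pi$. For smooth $\varphi$ with values in $[0,1]$, integration by parts gives

$$\frac d{d\tau}\int\varphi(\Phi+\tau\Delta)\,\pi\,dy=-\int\varphi(\Phi+\tau\Delta)\,\mathrm{div}(\pi X)\,dy .$$

Integrating over $\tau\in[0,1]$ and taking the supremum over $\varphi$ proves (9).

*Step 2: two random demand distributions.* Put $\kappa=100(m+1)$. We may assume $N\ge2\kappa^2$, since otherwise Lemma 3 and $h\le K$ suffice. We may also assume $h\ge h_0(m)$ for a large constant $h_0(m)\ge1$, since every guarantee is at least $1$.

Let $\eta=\eta(m)\in(0,1/3200]$ be chosen in Step 3, and put

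$$\delta=\eta h/K,\qquad r=400\,\delta h,\qquad J=N/K .$$

From $h\le T$ we get

$$\delta h^j\le\eta W_j\qquad(0\le j\le m). \tag{10}$$

We also have $\delta h\le\eta D$. If $D=\Lambda$, this is (10) with $j=1$. If $D=N$, it follows in case (i) from $\delta h\le\delta h^2\le\eta W_2=\eta N$, and in case (ii) from $\delta\le\eta$ and $h\le N$. Consequently $r\le D$ and $r\le h/8$.

Draw $y,y'\sim\pi$ and $\xi$ uniform on $[0,r]$, independently. The distribution $f_1$ has the following atoms:

- $m+1$ *low* atoms, at $0$ and at $D-Dy_i$, each with probability $\alpha=\kappa/N+1/(\kappa D)$;
- $m+1$ *high* atoms, at $D+J$ and at $D+Jy_i'$, each with probability $\beta=\kappa/N$;
- a *spike* at $D+h$, with probability $\delta$;
- a *main* atom at $D+\xi$, with the remaining probability.

The atoms other than the main one have total probability at most $1/40$. The distribution $f_0$ is obtained by moving the mass of the spike to the main atom.

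*Step 3: the statistics overlap.* Let $P_0$ and $P_1$ be the laws of the observed statistics under $f_0$ and $f_1$, averaged over $(y,y',\xi)$. We show that $d_{TV}(P_0,P_1)\le1/2$.

Use the same multinomial counts of the atoms in both experiments, assigning the spike's count to the main atom under $f_0$. These counts are independent of $(y,y',\xi)$. Call them *good* if:

- every low and high count is at least half its mean;
- the spike count satisfies $n_*\le20N\delta$;
- the main count under $f_1$ satisfies $n_0\ge N/2$.

By the inequalities of Chebyshev and Markov, the counts fail to be good with probability at most $8(m+1)/\kappa+1/20+1/20<1/5$.

Condition on good counts. In case (ii), the sample minimum and maximum equal $0$ and $D+J$ in both experiments. It therefore suffices to compare the sample moments, or equivalently

$$S_j=\frac1N\sum_{i=1}^N(z_i-D)^j,\qquad j=1,\dots,m.$$

The contribution of the main atom and the spike to $NS_1$ is uniform on $[0,(n_0+n_*)r]$ under $f_0$. Under $f_1$ it is uniform on $[n_*h,\ n_*h+n_0r]$. These laws are at distance at most $n_*h/(n_0r)\le1/10$. So we can couple the two copies of $\xi$, independently of $(y,y')$, to make these contributions equal with probability at least $9/10$.

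Condition on such a pair of values. Let $\Delta$ be the difference between the two contributions of the main atom and the spike to $S$. Then $\Delta_1=0$, and by (10),

$$|\Delta_j|\le r^j+20\delta h^j\le420\,\delta h^j\le420\,\eta W_j\qquad(2\le j\le m).$$

Let $n_i$ and $n_i'$ be the counts of the randomly placed low and high atoms. These atoms contribute independent vectors $S^L$ and $S^H$, where

$$S_j^L=(-1)^jD^{j-1}\sum_{i=1}^m\frac{Dn_i}{N}\,y_i^j,\qquad S_j^H=\frac{N^{j-1}}{K^j}\sum_{i=1}^mn_i'\,(y_i')^j .$$

Good counts satisfy $Dn_i/N\ge1/(2\kappa)$ and $n_i'\ge1$.

Split $\Delta=\Delta^L+\Delta^H$, assigning coordinate $j\ge2$ to $\Delta^L$ if $W_j=D^{j-1}$ and to $\Delta^H$ otherwise. After rescaling coordinates, (9) shows that shifting $S^L$ by $\Delta^L$, or $S^H$ by $\Delta^H$, changes its law by at most $C\eta$. By independence,

$$d_{TV}(S^L+S^H,\ S^L+S^H+\Delta)\le2C\eta .$$

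Choose $\eta$ to make this at most $1/5$. The atoms at $0$ and $D+J$ contribute equally in both experiments. Altogether, $d_{TV}(P_0,P_1)\le1/5+1/10+1/5=1/2$.

*Step 4: no order suits both distributions.* Under $f_0$, order $D+\xi$. The expected overage is at most $(m+1)(\alpha+\beta)\,2D\le C$, because $D\le N$. The expected shortage is at most $(m+1)\beta J\le C/K$. Thus $\mu\le D+r+C$. Since $r\le D\le\Lambda$, we get $g^*_{f_0}\le C$.

Under $f_1$, order $D+h$. The expected overage is at most $h+C$, the expected shortage is at most $C/K$, and $\mu\le D+h+C$. Hence $g^*_{f_1}\le Ch$.

If $q\ge D+h/2$, then $g_{f_0}(q)\ge h/2-r-C\ge h/4$, provided $h_0$ is large enough. If $q<D+h/2$, then $g_{f_1}(q)\ge(K-1)\delta h/2\ge\eta h^2/4$. In either case the corresponding REVD is at least $\eta h/(4C)$.

By Step 3, every rule $\psi$ satisfies

$$P_0(\psi\ge D+h/2)+P_1(\psi<D+h/2)\ge1/2 .$$

So one of the two random distributions has average expected REVD at least $\eta h/(16C)$. The guarantee of $\psi$ is at least this average. ∎

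### 6.8 Proof of Lemma 7

Let $q=\bar z+\sqrt{N-1}\,s$, and let $F$ be the distribution function of the demand. Samuelson's inequality [7] states that $q\ge\max_{1\le i\le N}z_i$. Hence $E(z_0-q)^+\le\int_0^\infty F^N(1-F)\,dx$.

Let $n_x$ count the observations above $x$. Since $s$ is a seminorm and $z_i=\int_0^\infty1_{\{z_i>x\}}dx$,

$$\sqrt{N-1}\,s\le\frac1N\int_0^\infty\sqrt{(N-1)\,n_x(N-n_x)}\,dx\le\frac1N\int_0^\infty n_x(N-n_x)\,dx .$$

The last step holds because $n_x(N-n_x)$ is either zero or at least $N-1$. Taking expectations gives

$$Eg_f(q)\le\frac\mu\Lambda+\int_0^\infty F(1-F)\big(N-1+KF^{N-1}\big)\,dx .$$

The upper bound on $K$ implies $KF^{N-2}(1-F)\le N-1$, so the integrand is at most $(N-1)F$. The conditions $N\ge3$ and $K\ge4$ imply $N-1+K\le(N-1)(K-1)$, so it is also at most $(N-1)(K-1)(1-F)$.

Use the first bound on $[0,a]$ and the second on $(a,\infty)$. Since $V=\int_0^aF\,dx$ and $U=\int_a^\infty(1-F)\,dx$, equation (1) gives $Eg_f(q)\le(N-1)g^*$. ∎
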